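# Unlabeled Compression Schemes for Matroid-Maximum and Multi-Label Maximum Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class that shatters only independent sets of a matroid has at most as many concepts as there are independent sets. We show that every class attaining this bound has a tight unlabeled compression scheme: the independent sets represent the concepts, and the domain of any sample contains the representative of exactly one consistent concept. The size of the scheme is the VC dimension. The known theorem for maximum classes is the case of the uniform matroid, and our proof also covers all chordal hypergraphs. We then obtain tight schemes for multi-label maximum classes with respect to the graph dimension, the pseudo-dimension, and every other dimension given by spanning families of binary tests. For the DS dimension, which obeys the same size bound, we show that the statement is false.

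**Keywords:** unlabeled compression, maximum classes, ample classes, matroids, pseudo-dimension

## 1. Introduction

Suppose that a sender and a receiver share a drawing of lines in the plane. For some of the lines, the sender learns on which side a hidden point lies. She must convey all of these sides by naming at most two of those lines, and she may say nothing else.

Figure 1.1 solves this problem for four lines. Each cell is represented by at most two lines. If the sender learns that $x_2=0$ and $x_3=1$, then four cells remain possible, and only $0010$ has its representative inside $\{x_2,x_3\}$. She therefore sends $\{x_3\}$.

| $x_1x_2x_3x_4$ | representative | $x_1x_2x_3x_4$ | representative |
|---|---|---|---|
| 0000 | $\emptyset$ | 1011 | $\{x_1,x_4\}$ |
| 1000 | $\{x_1\}$ | 1100 | $\{x_2\}$ |
| 0010 | $\{x_3\}$ | 1110 | $\{x_2,x_3\}$ |
| 1010 | $\{x_1,x_3\}$ | 1111 | $\{x_2,x_4\}$ |
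| 0011 | $\{x_4\}$ | 1101 | $\{x_3,x_4\}$ |

*Figure 1.1: The cells cut out by $u>0$, $u>1$, $v>0$ and $u+v>2$, with the representatives found by our algorithm.*

This is an unlabeled sample compression scheme. Compression schemes were introduced by Littlestone and Warmuth (1986). Every class of VC dimension $d$ has one of size $2^{O(d)}$ (Moran and Yehudayoff, 2016), and even of near-quadratic size (Cai et al., 2026). However, $d$ unlabeled points are not always enough (Pálvölgyi and Tardos, 2020). We are interested in the classes for which they are.

The basic result concerns *maximum* classes, which have $\binom{n}{\le d}$ concepts on $n$ points. Floyd and Warmuth (1995) compressed these to $d$ labeled points. Kuzmin and Warmuth (2007) stated that at most $d$ unlabeled points suffice, with one representative per concept. Chalopin et al. (2022) found an error in that proof and gave a correct one.

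Later work has centered on the larger family of *ample* classes, which have labeled schemes of size $d$ (Moran and Warmuth, 2016). Unlabeled schemes of size $d$ are known for ample classes that have a corner peeling (Chalopin et al., 2022), contain a maximum class of dimension $d-1$ (Rubinstein and Rubinstein, 2022), or have $d\le3$ (Guan, 2026). They are also known for oriented matroids and their affine versions (Marc, 2024).

The class of Figure 1.1 is not maximum, because the parallel lines $x_1,x_2$ are not shattered. It is, however, as large as possible among the classes that shatter only sets of lines with independent normals. Replacing linear independence by an arbitrary matroid gives the *matroid-maximum* classes. We prove the following.

1. **Every matroid-maximum class has a tight unlabeled scheme of size equal to its VC dimension** (Theorem 6.4). No geometric representation, peeling order or bound on the dimension is assumed. The theorem holds under a weaker condition than the matroid axiom, which we call link-chordality.

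2. **The same holds for any finite number of labels** (Theorem 7.3). Samei et al. (2014) proposed tight schemes for multi-label maximum classes under a condition that the graph dimension satisfies and the pseudo-dimension does not. Their proof inherits the error mentioned above (Chalopin et al., 2022). Our theorem covers both dimensions, and all others to which the bound of Gurvits (1997) for spanning families applies.

3. **Attaining the size bound is not enough by itself** (Theorem 8.1). There is a maximum class for the DS dimension, with $d=2$, that has no compression scheme of size 2, even a labeled one.

Our scheme is explicit and carries over to infinite domains. In particular it gives a constructive unlabeled scheme of size $n$ for positive halfspaces in $\mathbb R^n$, as asked for by Kuzmin and Warmuth (2007, Section 9). We make no claim about arbitrary ample classes or the general compression conjecture.

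**Outline of the paper.** Sections 2 and 3 define the classes and the schemes. Section 4 gives geometric examples, and Section 5 compares our construction with earlier ones. Section 6 contains the algorithm and its proof of correctness. Section 7 treats larger label sets and infinite domains, and Section 8 gives the counterexample. Open problems are listed in Section 9.

## 2. Definitions

Until Section 7, the domain $X$ is finite and a class is a set $C\subseteq\{0,1\}^X$. We write $c|S$ and $C|S$ for restrictions to $S\subseteq X$. A *sample* with domain $S$ is an element of $C|S$.

A *$Z$-cube* consists of the $2^{|Z|}$ concepts that agree with a given concept outside $Z$. Its dimension is $|Z|$. The *reduction* $C^Z$ consists of the labelings of $X\setminus Z$ all of whose extensions lie in $C$, and $C^x$ means $C^{\{x\}}$. Let $\mathrm{Sh}(C)$ be the family of *shattered* sets, those $Z$ with $C|Z=\{0,1\}^Z$. Let $\mathrm{Str}(C)\subseteq\mathrm{Sh}(C)$ be the family of those $Z$ for which $C$ contains a $Z$-cube.

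We use two standard facts (Bollobás and Radcliffe, 1995; Bandelt et al., 2006; see Chalopin et al., 2022, Sections 2 and 3.1).

**(F1)** $|\mathrm{Str}(C)|\le|C|\le|\mathrm{Sh}(C)|$. If either inequality is an equality, then both are, and $C$ is called *ample*.

**(F2)** Restrictions and reductions of an ample class are ample. So is the subclass obtained by prescribing the labels of some points. (The empty class counts as ample.)

A *complex* $K$ is a nonempty family of subsets of $X$, called *faces*, that is closed under taking subsets. Its *rank* is the largest size of a face. A *vertex* is a point $x$ with $\{x\}\in K$, and a *circuit* is a minimal non-face. The faces contained in $S$ form the complex $K|S$. The *link* of a face $Z$ is
$$K/Z=\{T\subseteq X\setminus Z: T\cup Z\in K\}.$$
We identify a matroid with its complex of independent sets.

A class is **$K$-maximum** if it shatters only faces of $K$ and has $|K|$ concepts. By (F1), this means that it is ample with $\mathrm{Sh}(C)=K$. Its VC dimension is the rank of $K$. Ordinary maximum classes are obtained when $K$ consists of all sets of size at most $d$.

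Finally, let $\chi(C)=\sum_F(-1)^{\dim F}$, where $F$ ranges over all cubes contained in $C$. The next lemma collects known properties.

**Lemma 2.1** *Let $C$ be $K$-maximum, $Z\in K$ and $S\subseteq X$.*

*(a) $C|S$ is $(K|S)$-maximum and $C^Z$ is $(K/Z)$-maximum.*

*(b) If $S\cap Z=\emptyset$, then $C^Z|S=(C|(S\cup Z))^Z$.*

*(c) For each circuit $Q$, exactly one labeling $f_Q$ of $Q$ is missing from $C|Q$. We call it the* forbidden labeling *of $Q$.*

*(d) $\chi(C)=1$.*

**Proof** By definition $\mathrm{Sh}(C|S)=K|S$ and $\mathrm{Str}(C^Z)=K/Z$, so (a) follows from (F2).

In (b) the inclusion $\subseteq$ is immediate. If $t$ belongs to the right side, then the concepts of $C$ that agree with $t$ on $S$ form an ample class shattering $Z$. This class contains a $Z$-cube, so $t\in C^Z|S$.

Part (c) holds because $C|Q$ has $2^{|Q|}-1$ elements by (a).

For (d), the number of $Z$-cubes is $|C^Z|=|K/Z|$. Hence $\chi(C)=\sum_{T\in K}\sum_{Z\subseteq T}(-1)^{|Z|}=1$. ∎

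## 3. Tight Unlabeled Compression Schemes

It is convenient to describe a scheme by its reconstruction map.

**Main definition:** A *tight scheme* for a $K$-maximum class $C$ is a map $\rho:K\to C$ such that for every sample $s$ there is exactly one face $T\subseteq\mathrm{dom}(s)$ with $\rho(T)$ consistent with $s$.

The sample is compressed to the unlabeled set $T$ and reconstructed as $\rho(T)$. The following counting argument, due to Kuzmin and Warmuth (2007), shows that tight schemes are the inverses of their representation mappings.

**Lemma 3.1** *For a $K$-maximum class $C$ and a map $\rho:K\to C$, the following are equivalent:*

1. *$\rho$ is a tight scheme.*
2. *For every sample $s$ there is at least one face $T\subseteq\mathrm{dom}(s)$ with $\rho(T)$ consistent with $s$.*
3. *For any two distinct faces $T,T'$, the concepts $\rho(T)$ and $\rho(T')$ differ on $T\cup T'$.*

**Proof** For each $S$, the map $T\mapsto\rho(T)|S$ goes from $K|S$ to $C|S$, and these two sets have the same size. The three statements say that all of these maps are bijective, surjective and injective, respectively. ∎

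We now state our condition on $K$. A vertex $x$ is *simplicial* if, for every face $T$, the set $T\cup\{x\}$ contains at most one circuit. We call $K$ **link-chordal** if every link $K/Z$ that has a vertex has a simplicial vertex. Links of a link-chordal complex are again link-chordal.

Every matroid is link-chordal. Indeed, its links are matroids, and adding a point to an independent set creates at most one circuit.

This notion of simplicial vertex is due to Woodroofe (2011). He calls a hypergraph of circuits *chordal* when all of its minors have one. We need this only for links, so all his examples are included, among them the complexes of independent sets of chordal graphs.

## 4. Linear Arrangements

Let $\ell_x$, for $x\in X$, be affine functions on $\mathbb R^d$. Each point at which none of them vanishes gives a concept, which labels $x$ with 1 if $\ell_x$ is positive there. Let $M$ be the matroid of linear independence among the linear parts of the $\ell_x$.

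**Lemma 4.1** *If no dependent set of functions has a common zero, then this class is $M$-maximum.*

**Proof** For a circuit $Q$, some combination $\sum_{x\in Q}\lambda_x\ell_x$ with all $\lambda_x\ne0$ is constant. The constant is nonzero, since otherwise the functions in $Q$ would have a common zero. Scale it to be negative. Then the sign pattern of $\lambda$ never occurs on $Q$, so only independent sets are shattered.

If $Z$ is independent, its common zeros form a nonempty affine subspace on which no other $\ell_x$ vanishes identically. The cells around a generic point of this subspace form a $Z$-cube. Now apply (F1). ∎

For a multi-label example, fix generic points $x$ in $\mathbb R^d$ and round $w\cdot x$ to one of $k$ levels, using nonzero thresholds. Each point contributes $k-1$ parallel hyperplanes in the space of weights $w$. Thus non-uniform matroids appear as soon as there are three labels.

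For the arrangements of Lemma 4.1, the existence of unlabeled schemes is already known (Ben-David and Litman, 1998; Marc, 2024). We use them as a guide. Fix a hyperplane $x$. A cell that borders $x$ can be handled inside $x$, one dimension lower. Any other cell has a face nearest to $x$, and the hyperplanes through that face form a circuit together with $x$. Such a cell can be handled inside the intersection of those hyperplanes.

A general class has no notion of distance to a hyperplane, and this is the step we have to replace.

## 5. Comparison with Earlier Schemes

Like Kuzmin and Warmuth (2007), we split $C$ into two copies of $C^x$ and the remaining concepts, which form the *tail*. We also follow them in using forbidden labelings to represent the tail.

For a maximum class, a forbidden labeling of $C^x$ has $d$ points, so it fills an entire representative. Chalopin et al. (2022) assign it to the concept that carries this labeling in the unique cube on those points. Rubinstein and Rubinstein (2022) extend this step to ample pairs $D\subseteq C$ in which every set shattered by $C$ but not by $D$ is a maximal face.

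For a matroid, circuits can have any size. A forbidden labeling then supplies only a part $Z$ of the representative, and $C$ may contain many $Z$-cubes. We therefore make a further recursive call, on $C^Z$.

Two things make this work. Lemma 6.2 shows that every tail concept lies in a suitable cube. The simplicial vertex guarantees that the receiver can tell which part of the representative is $Z$.

## 6. Circuit Algorithm for Constructing a Tight Scheme

Fix an order on $X$. The reconstruction map is given in Figure 6.1.

> **Circuit Algorithm**
>
> Input: a $K$-maximum class $C$ with $K$ link-chordal, and a face $T$.
> Output: a concept $\rho_C(T)\in C$.
>
> 1. If $K=\{\emptyset\}$, return the only concept of $C$. Otherwise let $x$ be the first simplicial vertex of $K$.
> 2. If $T\cup\{x\}\in K$, return $\rho_{C^x}(T\setminus\{x\})$, extended at $x$ by the label 1 if $x\in T$ and by 0 if not.
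> 3. Otherwise let $Q$ be the unique circuit in $T\cup\{x\}$ and put $Z=Q\setminus\{x\}$. Return $\rho_{C^Z}(T\setminus Z)$, extended on $Z$ by $f_Q|Z$.

*Figure 6.1: Reconstruction from an unlabeled set.*

The proof of correctness takes three lemmas. In the first two we identify a concept with the set of points it labels 1. Each cube $F$ then has a smallest member $\min F$ and a largest member $\max F$. The first lemma is a combinatorial form of the inclusion–exclusion formula for polyhedra (see Naiman and Wynn, 1997).

**Lemma 6.1** *Let $C$ be ample with $\emptyset\in C$, and let $\Lambda$ be the complex of sets all of whose subsets lie in $C$. For every nonempty $c\in C$,*
$$\sum_{Z\in\Lambda,\ Z\subseteq c}(-1)^{|Z|}=0 .$$

**Proof** For $J\subseteq c$ let $C_J=\{b\in C:J\subseteq b\subseteq c\}$. This class is ample and contains $c$, so $\chi(C_J)=1$. A cube $F\subseteq C_\emptyset$ lies in $C_J$ exactly when $J\subseteq\min F$. Therefore
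$$0=\sum_{J\subseteq c}(-1)^{|J|}\chi(C_J)=\sum_{F\subseteq C_\emptyset}(-1)^{\dim F}\sum_{J\subseteq\min F}(-1)^{|J|}.$$
The inner sum is 1 if $\min F=\emptyset$ and 0 otherwise. The cubes with $\min F=\emptyset$ are the power sets of the $Z\in\Lambda$ with $Z\subseteq c$. ∎

The next lemma replaces the nearest face of Section 4. It holds for all complexes.

**Lemma 6.2** *Let $C$ be $K$-maximum, let $D\subseteq C$ be $L$-maximum, and let $s\in C\setminus D$. Then there is a circuit $Z$ of $L$ such that $s$ lies in a $Z$-cube of $C$ and $s|Z\notin D|Z$.*

**Proof** After exchanging the two labels at some points, we may assume that $s=\emptyset$. With $\Lambda$ as above, $s$ lies in a $Z$-cube of $C$ exactly when $Z\in\Lambda$. Let $D_J=\{c\in D:c\cap J=\emptyset\}$. This class is ample, and it is empty exactly when $s|J\notin D|J$.

Suppose that $D_J\neq\emptyset$, and hence $\chi(D_J)=1$, for all $J\in\Lambda$. A cube $F\subseteq D$ lies in $D_J$ exactly when $J$ is disjoint from $\max F$. Thus
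$$\begin{aligned}
1&=\sum_{Z\in\Lambda}(-1)^{|Z|}\sum_{J\subseteq Z}(-1)^{|J|}\chi(D_J)\\
&=\sum_{F\subseteq D}(-1)^{\dim F}\sum_{Z\in\Lambda}(-1)^{|Z|}\sum_{J\subseteq Z\setminus\max F}(-1)^{|J|}\\
&=\sum_{F\subseteq D}(-1)^{\dim F}\sum_{Z\in\Lambda,\ Z\subseteq\max F}(-1)^{|Z|}.
\end{aligned}$$
Each $\max F$ belongs to $D$, so it is a nonempty member of $C$. By Lemma 6.1 the last line is 0, a contradiction.

Choose a minimal $Z\in\Lambda$ with $D_Z=\emptyset$. It remains to show that $Z$ is a circuit of $L$. The class $D|Z$ misses $\emptyset$, and by minimality it contains $\{z\}$ for every $z\in Z$.

Suppose it misses a nonempty set, and let $W$ be a minimal such set. Then $|W|\ge2$, and the members of $D|Z$ inside $W$ are its $2^{|W|}-2$ nonempty proper subsets. These form an ample class by (F2), yet they shatter all $2^{|W|}-1$ proper subsets of $W$. This is impossible.

So $D|Z$, and with it $L|Z$, has $2^{|Z|}-1$ elements. Hence $Z$ is a circuit. ∎

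We can now extend a scheme from a subclass.

**Lemma 6.3** *Let $C$ be $K$-maximum and $D\subseteq C$ be $L$-maximum, and suppose that no face of $K$ contains two circuits of $L$. Let $\rho_D$ be a tight scheme for $D$. For each circuit $Z$ of $L$ that lies in $K$, let $\rho_Z$ be a tight scheme for $C^Z$ and let $g_Z$ be the labeling missing from $D|Z$. Then*
$$\rho(T)=\begin{cases}\rho_D(T)&\text{if }T\in L,\\ \rho_Z(T\setminus Z)\text{ extended by }g_Z&\text{if $T$ contains the circuit $Z$ of $L$}\end{cases}$$
*is a tight scheme for $C$.*

**Proof** The map is well defined by hypothesis, and its values lie in $C$. We verify the second statement of Lemma 3.1. Let $s\in C|S$. If $s\in D|S$, then $\rho_D$ provides the required face.

Otherwise apply Lemma 6.2 to $D|S\subseteq C|S$. We obtain a circuit $Z\subseteq S$ of $L$ such that $s|Z=g_Z$ and $s$ lies in a $Z$-cube of $C|S$. In particular $Z\in K$. By Lemma 2.1(b),
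$$s|(S\setminus Z)\in(C|S)^Z=C^Z|(S\setminus Z).$$
Hence there is a face $T'\subseteq S\setminus Z$ of $K/Z$ such that $\rho_Z(T')$ agrees with $s$ on $S\setminus Z$. Then $T=Z\cup T'$ is a face of $K$ inside $S$, and $\rho(T)|S=s$. ∎

**Theorem 6.4** *Let $K$ be a link-chordal complex of rank $d$, for example any matroid of rank $d$. For every $K$-maximum class $C$, the Circuit Algorithm computes a tight scheme. In particular, $C$ has an unlabeled compression scheme of size $d=\mathrm{VCdim}(C)$ whose hypotheses lie in $C$.*

**Proof** We use induction on $d$. For $d=0$ the class has one concept. Otherwise let $x$ be the vertex chosen in Step 1, and put
$$D=C^x\times\{0,1\}\subseteq C,\qquad L=\{T:T\cup\{x\}\in K\}.$$
The class $D$ shatters $T$ exactly when $C^x$ shatters $T\setminus\{x\}$, and $|D|=2|K/\{x\}|=|L|$. So $D$ is $L$-maximum.

Step 2 defines a tight scheme for $D$. To see this, take a sample of $D$ and compress its part outside $x$ with the scheme for $C^x$, which is tight by induction. Add $x$ if the sample labels it 1. The resulting face reconstructs to a consistent concept, so Lemma 3.1 applies.

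A face $Z$ of $K$ is a circuit of $L$ exactly when $Q=Z\cup\{x\}$ is a circuit of $K$. Since $x$ is simplicial, no face of $K$ contains two circuits of $L$. The labeling missing from $D|Z$ is $f_Q|Z$, because $D$ is closed under changing the label of $x$. Finally, $Z\ne\emptyset$ because $x$ is a vertex. So $K/Z$ has smaller rank, and $\rho_{C^Z}$ is tight by induction.

Steps 2 and 3 are therefore the two cases of Lemma 6.3. ∎

Guan (2026) proved that every nonempty finite ample class of VC dimension at most 3 has a tight scheme. Taking this as the base of the same induction weakens our hypothesis further.

**Corollary 6.5** *If every link of $K$ of rank at least 4 has a simplicial vertex, then every $K$-maximum class has a tight scheme.*

## 7. Larger Label Sets and Infinite Domains

### 7.1 Multi-Label Classes

Let each point $x$ have a set $Y_x$ of $N_x+1\ge2$ labels and a family $\Psi_x$ of *tests* $\psi:Y_x\to\{0,1\}$. A class $C\subseteq\prod_xY_x$ *$\Psi$-shatters* $I$ if one test can be chosen at each point of $I$ so that $C$ produces all $2^{|I|}$ outcomes. The tests $[y=a]$ give the graph dimension, and the tests $[y\ge a]$ give the pseudo-dimension.

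We assume that each $\Psi_x$ is *spanning*: together with the constant 1, it spans the real functions on $Y_x$. Both examples have this property. Put
$$\Phi(K)=\sum_{I\in K}\prod_{x\in I}N_x .$$
Call $C$ **$(K,\Psi)$-maximum** if it $\Psi$-shatters only faces of $K$ and $|C|=\Phi(K)$. For the uniform matroid and $k$ labels, $\Phi(K)=\sum_{i\le d}\binom ni(k-1)^i$. This is the bound of Gurvits (1997), which defines the multi-label maximum classes.

We will show that every such class is a binary ample class in disguise. (Ample sets in products of larger alphabets are studied directly by Chepoi and Maat, 2026.) Discarding tests creates no new shattered sets. So we assume from now on that $\Psi_x$ and the constant 1 form a basis, and thus $|\Psi_x|=N_x$.

For nonempty $A\subseteq Y_x$, let $\Psi(A)$ be the set of tests in $\Psi_x$ that are not constant on $A$.

**Lemma 7.1** *We have $|\Psi(A)|\ge|A|-1$. Moreover, there is a tree on $Y_x$, with one edge $e_\psi$ for each $\psi\in\Psi_x$, such that whenever $|\Psi(A)|=|A|-1$ we have $e_\psi\subseteq A$ for all $\psi\in\Psi(A)$.*

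**Proof** Let $V$ be the space of real functions on $Y_x$ with sum zero. The map
$$\lambda\mapsto\Big(\sum_y\lambda(y)\psi(y)\Big)_{\psi\in\Psi_x}$$
is an isomorphism from $V$ to $\mathbb R^{\Psi_x}$. The functions in $V$ supported on $A$ form a space of dimension $|A|-1$, which is mapped into the coordinate subspace $\mathbb R^{\Psi(A)}$. This proves the inequality.

Let $\lambda_\psi$ be the preimage of the unit vector indexed by $\psi$. If equality holds for $A$, then the image is all of $\mathbb R^{\Psi(A)}$. So $\lambda_\psi$ is supported on $A$ for every $\psi\in\Psi(A)$.

It now suffices to choose each $e_\psi$ inside the support of $\lambda_\psi$. Write $\lambda_\psi$ as a combination of differences $\delta_y-\delta_{y'}$ of unit vectors, with $y,y'$ in its support. Expand the nonzero determinant of the basis $(\lambda_\psi)$ of $V$ by multilinearity. Some term is nonzero, and it selects one difference for each $\psi$ so that these differences are linearly independent. The corresponding $N_x$ edges $\{y,y'\}$ are distinct and contain no cycle, so they form a tree. ∎

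Fix these trees. A *box over $I$* is a set of concepts of the form $\prod_{x\in I}e_x\times\{t\}$, where $e_x$ is an edge of the tree at $x$ and $t$ is a labeling of $X\setminus I$.

**Lemma 7.2** *If $C$ $\Psi$-shatters only faces of $K$, then $|C|\le\Phi(K)$. If equality holds, then $C$ contains a box for every $I\in K$ and every choice of edges $(e_x)_{x\in I}$.*

**Proof** We use induction on $|X|$. The case $X=\emptyset$ is trivial. Pick any $x\in X$ and let $X'=X\setminus\{x\}$. For $g\in C|X'$, let $A(g)$ be the set of labels at $x$ that extend $g$ to a concept of $C$. For $\psi\in\Psi_x$ put
$$C^\psi=\{g\in C|X':\psi\in\Psi(A(g))\}.$$
If $C^\psi$ $\Psi$-shatters $I$, then $C$ $\Psi$-shatters $I\cup\{x\}$. By induction $|C^\psi|\le\Phi(K/\{x\})$. If $x$ is not a vertex, then $C^\psi$ is empty and we read the right side as 0. Lemma 7.1 now gives
$$\begin{aligned}|C|=\sum_g|A(g)|&\le\sum_g\big(1+|\Psi(A(g))|\big)=\mathrm{size}(C|X')+\sum_{\psi\in\Psi_x}|C^\psi|\\&\le\Phi(K|X')+N_x\Phi(K/\{x\})=\Phi(K).\end{aligned}$$

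Suppose that equality holds. For $I=\emptyset$ we only need $C\ne\emptyset$. Otherwise take $x\in I$ above, and let $e_x=e_\psi$. Equality forces $|C^\psi|=\Phi(K/\{x\})$, so by induction $C^\psi$ contains the required box over $I\setminus\{x\}$. Equality also forces $|\Psi(A(g))|=|A(g)|-1$ for every $g$. Hence $e_\psi\times C^\psi\subseteq C$ by Lemma 7.1, and $C$ contains the box over $I$. ∎

**Theorem 7.3** *Let $K$ be link-chordal of rank $d$, let the $\Psi_x$ be spanning, and let $C$ be $(K,\Psi)$-maximum. There is a bijection*
$$\rho:\Big\{(I,\alpha):I\in K,\ \alpha\in\prod_{x\in I}\{1,\dots,N_x\}\Big\}\to C$$
*such that every sample $s$ is consistent with $\rho(I,\alpha)$ for exactly one pair with $I\subseteq\mathrm{dom}(s)$. Moreover, $C$ has a labeled compression scheme of size $d$, without side information, whose hypotheses lie in $C$.*

Each retained point thus carries one of $N_x$ symbols, one fewer than it has labels. For two labels the symbols carry no information and the scheme is unlabeled.

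**Proof** Let $E$ be the disjoint union of the edge sets of the trees, and let $\pi:E\to X$ send an edge to its point. Removing an edge splits its tree into two sides, which we name 0 and 1. Encode a concept by recording, for each $e\in E$, the side containing its label at $\pi(e)$. This encoding is injective and produces a binary class $\widehat C$ on $E$.

Let $\widehat K$ consist of the sets that $\pi$ maps injectively onto a face of $K$. After numbering the edges of each tree, these sets are the pairs $(I,\alpha)$. The two ends of an edge differ only in the bit of that edge, so boxes become cubes. By Lemma 7.2, $\widehat K\subseteq\mathrm{Str}(\widehat C)$. Since $|\widehat K|=\Phi(K)=|\widehat C|$, fact (F1) shows that $\widehat C$ is $\widehat K$-maximum.

We check that $\widehat K$ is link-chordal. The link of a face $Z$ consists of the sets that $\pi$ maps injectively onto a face of $K/\pi(Z)$. If it has a vertex, choose a simplicial vertex $x$ of $K/\pi(Z)$ and an edge $e$ with $\pi(e)=x$. Let $T$ be a face of $\widehat K/Z$.

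- If $\pi$ is injective on $T\cup\{e\}$, then the circuits in this set correspond to the circuits in $\pi(T)\cup\{x\}$. There is at most one.
- Otherwise $T$ contains an edge $e'\neq e$ with $\pi(e')=x$. Every subset of $T\cup\{e\}$ that omits $e$ or $e'$ is a face, so $\{e,e'\}$ is the only circuit.

Thus $e$ is simplicial, and Theorem 6.4 gives a tight scheme for $\widehat C$. A sample of $C$ on $S$ is a sample of $\widehat C$ on $\pi^{-1}(S)$. The faces inside $\pi^{-1}(S)$ are the pairs with $I\subseteq S$. This proves the first claim.

For the second claim, compress $s$ to $s|I$, where $(I,\alpha)$ is its pair. By uniqueness, the sample $s|I$ has the same pair. The receiver can therefore recover $(I,\alpha)$ from $s|I$ and output $\rho(I,\alpha)$. ∎

### 7.2 Infinite Domains

We return to two labels. Let $M$ be a matroid of finite rank $d$ on an arbitrary set $X$, with a basis $B$. Suppose that for each finite $S\subseteq X$ we have an $(M|S)$-maximum class $C_S$, and that $C_S|S'=C_{S'}$ whenever $S'\subseteq S$.

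**Corollary 7.4** *There is a map $\rho:M\to\{0,1\}^X$ such that each $s\in C_S$ is consistent with $\rho(T)$ for exactly one independent $T\subseteq S$. The Circuit Algorithm computes $\rho(T)(y)$ from the class on the at most $2d+1$ points $B\cup T\cup\{y\}$.*

**Proof** Run the algorithm on $C_S$ for finite $S\supseteq B\cup T$, placing the points of $B$ first in a fixed order. An independent set that is not a basis can be enlarged by a point of $B$. So Step 1 always chooses a point of $B$.

For $B\cup T\subseteq S'\subseteq S$, the runs on $S'$ and $S$ therefore use the same vertices and circuits. By Lemma 2.1(b), each class met in the first run is the restriction of the corresponding class in the second. Hence the outputs agree on $S'$, and together they define $\rho(T)$. Given $s\in C_S$, apply Theorem 6.4 to $C_{S\cup B}$. ∎

**Corollary 7.5** *Positive halfspaces in $\mathbb R^n$ have an unlabeled scheme of size $n$ in which compression, and prediction at any point, take finitely many arithmetic operations and comparisons.*

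**Proof** Write $x=(x_1,x')$ and $\ell_x(w,b)=x_1-w\cdot x'-b$. The positive halfspaces are the sets $\{x:\ell_x(w,b)\ge0\}$. The linear parts of the $\ell_x$ define a matroid $M$ of rank $n$.

We use a standard symbolic perturbation (Edelsbrunner and Mücke, 1990). List a finite set $S$ lexicographically and add $\varepsilon^j$ to its $j$th function, for small $\varepsilon>0$. Let $C_S$ be the resulting class. It contains every halfspace sample on $S$.

Let $Q$ be a circuit with dependency $\lambda$. After the perturbation, the constant $\sum_{x\in Q}\lambda_x\ell_x$ has the sign of $\sum_{x\in Q}\lambda_xx_1$ if this sum is nonzero. Otherwise it has the sign of $\lambda$ at the first point of $Q$. So Lemma 4.1 applies, and its proof gives an explicit forbidden labeling $f_Q$ that depends on neither $S$ nor $\varepsilon$.

Lemma 6.2, with the full cube as the larger class, shows that a nonempty ample class consists of exactly the concepts that avoid its forbidden labelings. The classes $C_S$ are thus computable and compatible under restriction. Now apply Corollary 7.4. ∎

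## 8. Discussion of Maximum Classes for the DS Dimension

A nonempty set of labelings of $S$ is a *pseudo-cube* if, for each member and each $x\in S$, another member differs from it exactly at $x$. The *DS dimension* of a finite class $C$ is the largest $|S|$ for which $C|S$ contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014).

Hanneke et al. (2026) proved that a class of DS dimension $d$, with $k$ labels on $n$ points, has at most $\sum_{i\le d}\binom ni(k-1)^i$ concepts. They asked about the structure of the classes that attain this bound. Since the bound is the one of Section 7.1, one might expect Theorem 7.3 to hold for these classes too. It does not.

Our example is modeled on the non-partitionable complex of Duval et al. (2016), from which we also take the pigeonhole argument over many copies. A balanced variant of their complex was given by Juhnke-Kubitzke and Venturello (2019).

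The domain is $\{1,2,3,4\}$. In this section a *pair* is a labeling of two points by nonzero labels, such as `12**`. Let $G$ consist of the following twenty words:

```
1010 1200 2200 2100 0012 0022 0021
1210 2210 2110 1012 1022 1021
1111 1211 2211 2111 1112 1122 1121
```

Each of the first thirteen words contains exactly one pair not seen earlier. The last row adds `11**`, `**11`, `*1*1`, `*2*1`, `2**1`, `*1*2` and `*12*`. So exactly twenty pairs occur in $G$.

The restrictions of $G$ to three points, omitting words with fewer than two nonzero labels, are:

```
on {1,2,3} and {1,2,4}:  101 102 120 220 210 121 221 211 111 112
on {1,3,4} and {2,3,4}:  110 210 012 022 021 112 122 121 111 211
```

In both lists, each word contains exactly one pair that occurs in no earlier word.

**Theorem 8.1** *For infinitely many $k$ there is a class on four points with $k$ labels, DS dimension 2 and $1+4(k-1)+6(k-1)^2$ concepts that has no compression scheme of size 2. Here a scheme keeps an unordered set of at most two labeled examples, has no side information, and may output arbitrary hypotheses.*

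**Proof** *The class.* Let $p$ be a large prime. The labels are $0$ and the $N=2p$ elements of $\mathbb F_p\times\{1,2\}$. For each $(u,v)\in\mathbb F_p^2$, form a copy of $G$ by replacing each nonzero label $j$ at point $i$ with $(u+iv,j)$. The values $u+iv$ at two points determine $(u,v)$, so different copies share no pair.

Let $C$ consist of:

- the $p^2$ copies of $G$;
- all words with at most one nonzero label;
- for each pair that occurs in no copy, that pair padded with zeros.

Each copy has as many words as pairs, so $|C|=1+4N+6N^2$.

*The dimension.* For $|S|=3$, list $C|S$ as follows: the zero word, the words with one nonzero label, the above list for each copy, and the padded pairs inside $S$. Each word has a restriction to two points that occurs in no earlier word. So the last member of any nonempty subset has no neighbor in that subset at the third point, and there is no pseudo-cube.

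Restrictions of pseudo-cubes are pseudo-cubes, and $C$ realizes every labeling of two points. Hence the DS dimension is 2. The lists and the value of $|C|$ also show that, for every $S$, the size of $C|S$ is at least the number of pairs inside $S$.

*A copy on which the scheme is tight.* Suppose that $\kappa$ and $\rho$ are the compression and reconstruction maps of a scheme of size 2. For each $S$, the map $\kappa$ is injective on $C|S$. Only $O(p)$ labelings of at most two points are not pairs. So $\kappa(C|S)$ contains all but $O(p)$ of the pairs inside $S$.

Call a pair $q$ *good* if $q\in\kappa(C|S)$ for every $S\supseteq\mathrm{dom}(q)$. For a good pair, $\rho(q)$ is a concept of $C$ containing $q$, and
$$\kappa(\rho(q)|S)=q\quad\text{for all }S\supseteq\mathrm{dom}(q).\tag{1}$$
Only $O(p)$ pairs are not good, and there are $p^2$ copies. So some copy has only good pairs, and we identify it with $G$.

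The twenty pairs of $G$ occur in no other concept of $C$. By (1), $\rho$ maps them bijectively onto the twenty words of $G$, with inverse $\kappa$. Put $r(g)=\mathrm{dom}(\kappa(g))$. Again by (1), distinct words $g,g'\in G$ differ somewhere on $r(g)\cup r(g')$.

*The contradiction.* The words containing `**11` are 1111, 1211, 2211 and 2111. One of them, $g$, has $r(g)=\{3,4\}$. Let $g_1$, $g_2$ and $g_{12}$ be the other three, indexed by the points where they differ from $g$. Comparison with $g$ gives $1\in r(g_1)$ and $2\in r(g_2)$. If neither of these sets equals $\{1,2\}$, then comparison with $g_1$ and $g_2$ gives $r(g_{12})=\{1,2\}$.

So one of the four words is compressed to its first two labels. The pairs `12**`, `22**` and `21**` are taken by 1200, 2200 and 2100, which contain no other pair. Hence $\kappa(1111)$ is `11**`.

Now repeat the argument with the words containing `11**`, namely 1111, 1112, 1122 and 1121, and with 0012, 0022 and 0021. It shows that $\kappa(1111)$ is `**11`, a contradiction. ∎

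## 9. Conclusions and Combinatorial Open Problems

Tight unlabeled compression does not require all $d$-sets to be shattered. It is enough that the class is as large as its shattered sets allow and that a circuit can be recognized uniquely at each step. Three questions remain.

Matroids and the complexes of chordal hypergraphs are shellable (Woodroofe, 2011).

**Open Problem 9.1.** *Does every $K$-maximum class have a tight scheme when $K$ is shellable?*

The theorem of Marc (2024) covers oriented matroids, which need not be ample, while ours covers classes that need not come from oriented matroids.

**Open Problem 9.2.** *Does every complex of oriented matroids whose shattered sets form a matroid of rank $d$ have an unlabeled scheme of size $d$ with hypotheses in the class?*

Theorem 8.1 rules out only schemes of size equal to the dimension.

**Open Problem 9.3.** *Do the maximum classes of DS dimension $d$ have schemes whose total size is bounded in terms of $d$ alone, independently of the number of labels?*
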